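# A stretched-exponential lower bound for dimension reduction in $L_p$

Claude

*Autonomous unpublished manuscript*

## Abstract

For every fixed $1<p<\infty$ with $p\ne2$ and every fixed $D\ge1$, there is $c=c(p,D)>0$ such that, for all large $n$, some $n$-point subset of $L_p$ requires dimension $d\ge\exp((\log n)^c)$ to embed into $\ell_p^d$ with distortion $D$. Nonlinear embeddings are allowed. The known upper bound $\exp(O((\log n)^\gamma))$, valid for $D>1$ with some $\gamma<1$, therefore has the correct form. We do not determine the best exponent.

## 1 Introduction

By the Johnson–Lindenstrauss lemma, logarithmically many coordinates suffice to represent $n$ points of a Hilbert space with any fixed distortion greater than one [10]. Whether other spaces admit a comparable reduction is Problem 3 of that paper; see also Naor [15, Question 13]. A recent preprint of OpenAI [18] shows that $n^{o(1)}$ coordinates suffice in $L_p$ for each fixed $1<p<\infty$. Its upper bound is exponential in a power of $\log n$, whereas its lower bound is logarithmic. We show that a power of $\log n$ in the exponent is necessary.

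All normed spaces are real. As in [18], $d_p(n,D)$ denotes the smallest $d$ such that each $n$-point subset $X$ of an $L_p$ space has a map $f:X\to\ell_p^d$ with
$$
\|v-w\|_p\le\|f(v)-f(w)\|_p\le D\|v-w\|_p\qquad(v,w\in X).
$$
For $p\neq2$ and $D>1$, the upper bound of [18, Theorem 1.1] is
$$
d_p(n,D)\le\exp\bigl(C_{p,D}(\log n)^{\gamma(p)}\bigr),\tag{1.1}
$$
where $\gamma(p)=2-p$ for $p<2$ and $\gamma(p)=1-2/p$ for $p>2$.

**Theorem 1.1.** *Let $1<p<\infty$, $p\ne2$, and $D\ge1$. There is $c=c(p,D)>0$ such that, for all sufficiently large $n$,*
$$
d_p(n,D)\ge\exp\bigl((\log n)^c\bigr).
$$

Together with (1.1), this gives, for these $p$ and every $D>1$,
$$
0<\liminf_{n\to\infty}\frac{\log\log d_p(n,D)}{\log\log n}
\le\limsup_{n\to\infty}\frac{\log\log d_p(n,D)}{\log\log n}\le\gamma(p)<1.
$$

The exponent produced by our proof is small and tends to zero as $D$ grows. We do not know whether it can be chosen independently of $D$.

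The central estimate also has a linear consequence.

**Theorem 1.2.** *Let $1<p<\infty$, $p\ne2$. There is $c=c(p)>0$ such that, for all sufficiently large $m$, some $m$-dimensional subspace of $L_p[0,1]$ has the following property. Every operator on $L_p[0,1]$ that is the identity on this subspace and has norm at most $m^c$ has rank at least $\exp(m^c)$.*

### 1.1 Earlier results and the linear counterpart

For $p>2$, Naor and Ren [16, equation (2)] proved that fixed distortion can require dimension of order $(\log n/(\log\log n)^2)^{p/2}$. For $1<p<2$, they conjectured that $O(\log n)$ coordinates do not suffice [16, Section 1.1]. In that range the lower bound recorded in [18] is the volumetric one, $\log n/\log(1+2D)$. Theorem 1.1 implies the conjecture, and in both ranges its bound exceeds every power of $\log n$.

Polynomial lower bounds are known for $p=1$, by Brinkman and Charikar [3], and for linear embeddings when $p\neq2$, by Lee, Mendel, and Naor [12]. By (1.1), no polynomial lower bound holds in our setting when $D>1$.

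Theorem 1.2 concerns the uniform approximation property. Pełczyński and Rosenthal [19] showed that every $m$-dimensional subspace of $L_p$ is fixed by an operator of norm at most $2$ whose rank is bounded in terms of $m$. For $p=1$, exponential rank can be necessary, by Figiel, Johnson, and Schechtman [8]. A polynomial restriction on the norm is needed in Theorem 1.2, since by Lewis [13] there is always a projection onto the subspace of norm at most $m^{|1/2-1/p|}$.

### 1.2 Method and organization

Our example lies in $L_p(G)$, where $G=\mathbb F_2^k$, and has $\exp(k^{O(1)})$ points. We linearize a given embedding and show that a fixed part of its mass is carried by coordinates that resemble evaluations at points of $G$. We then follow each such coordinate through the $k$ nested subcubes around its point. Its value hardly changes along the way. At the last subcube, a single point, the Lipschitz bound permits only a value of order $2^{-k/p}$. Exponentially many coordinates are therefore needed.

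The difficulty is to make the error in each step $o(1/k)$ while working in subspaces of dimension $k^{O(1)}$. Section 2 constructs linear hash functions on $G$, with $O(\log k)$ seed and output bits, for which a collision reveals a fixed fraction of the seed. Iterated hashing goes back to Wegman and Carter [20], and the use of overlapping parts of one seed recalls Nisan and Wigderson [17]. Our composition rule lets all levels share a seed while keeping the revealed fraction bounded below. Section 3 converts the revealing property into a maximal inequality. It uses square functions and overlapping sets, in the spirit of Fefferman [7].

Section 4 finds the point evaluations. Its interpolation step is standard in the study of copies of $\ell_p^m$ in $L_p$; compare Dor [5]. Deleting one of many independent blocks is a smoothing device related to that of Khot [11], which Guruswami, Raghavendra, Saket, and Wu [9] used in hardness results for $L_p$ problems. Section 5 linearizes by averaging derivatives, following Lindenstrauss [14] and Bourgain [2]. Section 6 proves both theorems. The trace argument there is of the kind introduced by Enflo [6].

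The only substantial result used without proof is the existence of probabilistically checkable proofs of proximity [1, 4], stated as Theorem 4.1. No complexity assumption is involved.

From now on $1<p<\infty$, $p\ne2$, is fixed and $\theta=|1/2-1/p|$. Subscripts on a constant $C$ show what it may depend on. Absolute values and maxima of vectors in $\ell_p^d$ are taken coordinatewise.

## 2 Hash families whose collisions reveal the seed

Choose a power of two $b\ge32/\theta$, and put
$$
a=2^9b,\qquad \alpha=\frac2{ab}.
$$

### 2.1 Schemes

An *$(s,K,K',\beta)$-scheme* is a family of linear maps
$$
h_y:\mathbb F_2^K\to\mathbb F_2^{K'}\qquad(y\in\mathbb F_2^s),
$$
together with, for each $j\le K$, a partition of $\{(y,x):x_j=1\}$ into at most $2^{\alpha s}$ *cells*. We call $y$ the *seed*. For each cell $\Gamma$, every section $\Gamma_y=\{x:(y,x)\in\Gamma\}$ must be empty or an affine subspace of codimension at most $s$. In addition, each cell is assigned one of two types.

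* A *detecting* cell has an index $j'\le K'$ such that $h_y(x)_{j'}=1$ throughout the cell.
* A *revealing* cell has a set $S\subset\{1,\dots,s\}$ with $|S|\ge\beta s$, and linear maps $\phi_w:\mathbb F_2^K\to\mathbb F_2^S$ indexed by $w\in\mathbb F_2^{S^c}$, such that
$$
y_S=\phi_{y_{S^c}}(x)\qquad((y,x)\in\Gamma).\tag{2.1}
$$

We may decrease $K$ by restriction, increase $K'$ by appending zeros, and decrease $\beta$. We do so without comment.

**Lemma 2.1 (Random matrices).** *For all integers $u\ge a$ and $M\ge1$, there is an $(abu,\,auM,\,buM,\,1/a)$-scheme.*

*Proof.* Let $\mathbb F$ be the field with $2^u$ elements. Read the seed as $y_1,\dots,y_a\in\mathbb F^b$. Split the input into $M$ blocks, and map each block $(x_1,\dots,x_a)\in\mathbb F^a$ to $\sum_i x_iy_i$.

Given an input bit equal to one, consider only its block. If the image of this block is nonzero, classify the pair by the position of the first nonzero bit of that image. This gives $bu$ detecting cells.

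Otherwise, classify the pair by the last index $i$ with $x_i\ne0$ and by the value $c=x_i$. On such a cell,
$$
y_i=c^{-1}\sum_{l<i}x_ly_l.
$$
This is (2.1), with $S$ the set of $bu$ bits of $y_i$.

For a fixed seed, each cell is defined by affine conditions on the $au$ bits of one block. The number of cells is at most $bu+a2^u\le2^{2u}=2^{\alpha abu}$. ∎

### 2.2 Composition with retries

**Lemma 2.2 (Shared seeds).** *Suppose that there is an $(s_i,K_{i-1},K_i,\beta)$-scheme for each $1\le i\le J$. Let $s\ge\sum_i s_i$ be an integer, and let $P$ be the number of tuples $(e_1,\dots,e_J)$ of positive integers with $\sum_i e_is_i\le s$. Then there is a scheme with parameters*
$$
\Bigl(s,\ K_0,\ PK_J,\ \beta\Bigl(1-\frac{s_1+\dots+s_J}{s}\Bigr)\Bigr).
$$

*Proof.* For each tuple $e$, compose the $J$ given maps. As the seed of the $i$th map, use the $s_i$ consecutive bits of $y$ ending at position $e_1s_1+\dots+e_is_i$. Let $h_y$ be the concatenation of these $P$ compositions.

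To define the cells, run the following procedure on a pair $(y,x)$ with $x_j=1$. Start at level $1$, with current vector $x$ and marked coordinate $j$. A *trial* at level $i$ reads the next $s_i$ unused seed bits. It then finds the cell of the $i$th scheme, for the marked coordinate, that contains these bits and the current vector.

* If the cell is detecting, the trial *succeeds*. Apply the $i$th map with these seed bits, mark the output coordinate specified by the cell, and pass to level $i+1$.
* If the cell is revealing, the trial *fails*. Leave the vector, the mark, and the level unchanged.

Stop after a success at level $J$, or when too few bits remain for the next trial. Classify $(y,x)$ by its *record*, the sequence of cells encountered.

A trial using $s_i$ bits has at most $2^{\alpha s_i}$ outcomes. Induction on the number of unused bits shows that there are at most $2^{\alpha s}$ records. For a fixed record and a fixed $y$, every current vector is a linear function of $x$. Each trial therefore imposes at most as many affine conditions on $x$ as it uses seed bits. This gives the required codimension bound.

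A record ending with a success at level $J$ defines a detecting cell. Indeed, the final marked coordinate equals one in the composition for which $e_i$ is the number of trials at level $i$.

Now consider a record that stops at level $i$ for lack of bits. Its successful trials use $s_1+\dots+s_{i-1}$ bits, and fewer than $s_i$ bits remain. Its failed trials thus use at least $s-\sum_l s_l$ bits. Let $S$ be the union of the sets revealed by these trials, so that $|S|\ge\beta(s-\sum_l s_l)$.

Every current vector depends on $y$ only through the seed bits of successful trials, and these lie outside $S$. The map in (2.1) for a failed trial depends only on the unrevealed bits of that trial, which also lie outside $S$. The identities for the failed trials therefore combine into (2.1) for $S$. ∎

### 2.3 Logarithmic seed and output

Write $H_i=4^{2^i}$, so that $H_{i+1}=H_i^2$.

**Proposition 2.3 (Short schemes).** *For all sufficiently large $r$, with $k=H_r$, there is an $(N,k,k',1/(8a))$-scheme such that*
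$$
N=16a^2b\log_2k,\qquad k'\le C_pN.
$$

*Proof.* Put $C_0=2a^2b$. Choose $i_0\ge3$ so that $2^J\ge2aJ$ for all $J\ge2^{i_0}$. We apply Lemma 2.2 in four ways.

*Step 1: equal seed lengths.* Let $i\ge i_0$, and let $s\ge C_02^i$ be a power of two. We claim that there is a scheme with parameters
$$
\bigl(s,\ sH_{i+2},\ sH_i,\ 1/(2a)\bigr).\tag{2.2}
$$
Set $J=2^i$ and $u=s/(2abJ)$, an integer at least $a$. Lemma 2.1 provides $J$ schemes, each of seed length $s/(2J)$, that successively reduce the length from $bu2^{9J}$ to $bu$. Compose them with total seed length $s$. The revealed fraction is $1/(2a)$, and $P=\binom{2J}{J}\le H_i$. The output length is at most $sH_i$, and the input length is
$$
bu2^{9J}=\frac{s2^{9J}}{2aJ}\ge s2^{8J}=sH_{i+2}.
$$

*Step 2: geometric seed lengths.* From now on, let $s=4C_02^r$. Take the schemes (2.2) with seed lengths $s_i=C_02^i$, in the order $i=r,r-1,\dots,i_0$. They can be composed because $s_iH_i\le s_{i-1}H_{i+1}$. With total seed length $s$, we have $\sum_i s_i\le s/2$ and
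$$
P\le\prod_{i=i_0}^r\frac{s}{s_i}=\prod_{i=i_0}^r2^{r+2-i}\le2^{r^2/2}.
$$
The last output length $s_{i_0}H_{i_0}$ does not depend on $r$. For large $r$ we thus obtain the parameters
$$
\bigl(s,\ H_r,\ 2^{r^2},\ 1/(4a)\bigr).\tag{2.3}
$$

*Step 3: nested seeds.* Put $l=\lceil2\log_2r\rceil$, so that $H_l\ge2^{r^2}$. Define $\sigma_{i_0}=s$ and $\sigma_{i+1}=2^{-i}\sigma_i$. For large $r$ we have $l\ge i_0$ and $\sigma_l\ge s2^{-l^2}\ge C_02^l$. By downward induction on $i=l,\dots,i_0$, we construct schemes with parameters
$$
\Bigl(\sigma_i,\ 2^{r^2},\ \sigma_iH_{i+1},\ \frac1{2a}\prod_{j=i}^{l-1}(1-2^{1-j})\Bigr).
$$
For $i=l$, use (2.2).

For $i<l$, follow the scheme already constructed for $i+1$ by the scheme (2.2) with index $i$ and seed length $\sigma_{i+1}$. Use total seed length $\sigma_i=2^i\sigma_{i+1}$. The revealed fraction is multiplied by $1-2^{1-i}$. Since $P\le4^i$, the output length is at most
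$$
4^i\sigma_{i+1}H_i=2^i\sigma_iH_i\le\sigma_iH_{i+1}.
$$
This completes the induction. Because $\sum_{j\ge3}2^{1-j}=1/2$, the case $i=i_0$ gives
$$
\bigl(s,\ 2^{r^2},\ sH_{i_0+1},\ 1/(4a)\bigr).\tag{2.4}
$$

*Step 4: the final composition.* Compose (2.3) and (2.4) with total seed length $N=4s=16a^2b\log_2H_r$. Here $P\le16$, and the revealed fraction is $1/(8a)$. ∎

Call $k$ *admissible* if Proposition 2.3 applies to it. For each admissible $k$, fix such a scheme $(h_y)$.

## 3 A maximal inequality for the collision kernel

Let $k$ be admissible, and give $G=\mathbb F_2^k$ the uniform probability measure. For $z\in G$ and $1\le j\le k$, define
$$
\kappa_z(x)=\mathbb P_y\bigl(h_y(x)=h_y(z)\bigr),\qquad
\eta_{j,z}(x)=\kappa_z(x)\mathbf 1_{\{x_j\ne z_j\}}.
$$
For $0\le j\le k$, let $B_j(z)$ be the set of points that agree with $z$ in the first $j$ coordinates. We call these sets *cylinders*. Classifying $x\neq z$ by its first disagreement with $z$ gives
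$$
\kappa_z=\mathbf 1_{\{z\}}+\sum_{j=1}^k\mathbf 1_{B_{j-1}(z)}\,\eta_{j,z}.\tag{3.1}
$$

We use the Marcinkiewicz–Zygmund inequality. If $T$ is a linear map from a subspace of $L_p$ into $\ell_p^d$ and the $v_i$ lie in that subspace, then
$$
\Bigl\|\Bigl(\sum_i|Tv_i|^2\Bigr)^{1/2}\Bigr\|_p\le\|T\|\,\Bigl\|\Bigl(\sum_i|v_i|^2\Bigr)^{1/2}\Bigr\|_p.\tag{3.2}
$$
It follows by applying $T$ to $\sum_i g_iv_i$, with independent standard Gaussian coefficients, and taking $p$th moments.

**Lemma 3.1 (Maximal inequality).** *There is a subspace $R\subset L_p(G)$ of dimension at most $k^{C_p}$, containing the constants and all $\eta_{j,z}$, with the following property. Let $\mathcal U$ be a partition of $G$. For each $U\in\mathcal U$, let $T_U:\mathbf 1_UR\to\ell_p^d$ be linear, with norm at most $\Delta$. Then, for each $1\le j\le k$,*
$$
\Bigl\|\max_{U\in\mathcal U,\ z\in G}|T_U(\mathbf 1_U\eta_{j,z})|\Bigr\|_p\le\frac{\Delta}{k^2}.
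$$

*Proof.* For a revealing cell $\Gamma$, put $Q_{\Gamma,y}=\Gamma_y\cap\ker h_y$. This set is empty or affine of codimension at most $N+k'$. Let $R$ be spanned by the constants and the indicators of all translates of all these sets. Then
$$
\dim R\le1+k\,2^{\alpha N}\,2^N\,2^{N+k'}\le k^{C_p}.
$$
A pair $(y,x)$ with $h_y(x)=0$ cannot lie in a detecting cell. Hence
$$
\eta_{j,z}=\sum_\Gamma\mathbb E_y\mathbf 1_{z+Q_{\Gamma,y}},\tag{3.3}
$$
where the sum is over the revealing cells for the coordinate $j$.

Fix $U$, a revealing cell $\Gamma$ with revealed set $S$, and the bits $y_{S^c}$. Write $\phi$ for the resulting map in (2.1), $\nu=y_S$, $Q_\nu=Q_{\Gamma,y}$, and $L=2^{|S|}$. If $Q_\nu$ is nonempty, then $\phi$ is constant on $z+Q_\nu$, with value $\phi(z)+\nu$. Abbreviate $W(Q)=T_U(\mathbf 1_{U\cap Q})$, and put
$$
M=\max_z\Bigl|\frac1L\sum_\nu W(z+Q_\nu)\Bigr|.
$$
We claim that
$$
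\|M\|_p\le L^{-\theta}\Delta\|\mathbf 1_U\|_p.\tag{3.4}
$$
Below, $(\nu,Q)$ ranges over pairs in which $Q_\nu\neq\varnothing$ and $Q$ is a translate of $Q_\nu$.

Suppose first that $p>2$. For $u\in\mathbb F_2^S$, let $\mathcal Q_u$ consist of the pairs with $\phi|_Q=u+\nu$. The sets in these pairs are disjoint, since a point $x\in Q$ determines $\nu=\phi(x)+u$ and then determines $Q$. All pairs $(\nu,z+Q_\nu)$ belong to $\mathcal Q_{\phi(z)}$. By Cauchy–Schwarz,
$$
M^p\le L^{-p/2}\sum_u\Bigl(\sum_{(\nu,Q)\in\mathcal Q_u}|W(Q)|^2\Bigr)^{p/2}.
$$
Sum over the $d$ coordinates and apply (3.2) for each of the $L$ values of $u$. This gives $\|M\|_p^p\le L^{1-p/2}\Delta^p\|\mathbf 1_U\|_p^p$.

Suppose next that $p<2$. Now let $\mathcal Q_u$ consist of the pairs with $\phi|_Q=u$. Their indicators sum to at most $L\mathbf 1_{\{\phi=u\}}$. For fixed $z$, the pairs $(\nu,z+Q_\nu)$ lie in distinct families $\mathcal Q_u$. By Jensen's inequality,
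$$
M^p\le L^{-1}\sum_u\Bigl(\sum_{(\nu,Q)\in\mathcal Q_u}|W(Q)|^2\Bigr)^{p/2}.
$$
The sets $\{\phi=u\}$ partition $G$, so (3.2) gives $\|M\|_p^p\le L^{p/2-1}\Delta^p\|\mathbf 1_U\|_p^p$. This proves (3.4) in both ranges.

Since $L\ge2^{N/(8a)}$ and $\theta\ge32/b$, we have $L^{-\theta}\le2^{-2\alpha N}$. Average over $y_{S^c}$ and sum over the at most $2^{\alpha N}$ cells in (3.3). We obtain
$$
\Bigl\|\max_z|T_U(\mathbf 1_U\eta_{j,z})|\Bigr\|_p\le2^{-\alpha N}\Delta\|\mathbf 1_U\|_p.
$$
Finally, $2^{-\alpha N}=k^{-32a}\le k^{-2}$. Summing the $p$th powers over $U\in\mathcal U$ proves the lemma. ∎

## 4 From a norm lower bound to point evaluations

Evaluation at $z$ takes the value one on $\kappa_z$. We next construct a subspace of polynomial dimension on which any approximately norm-preserving map has coordinates that correlate with these kernels.

**Theorem 4.1 (PCPs of proximity [1, 4]).** *For each $\delta>0$ there are an integer $q$ and constants $\varepsilon_0,C>0$ with the following property. Let the nonempty set $\mathcal W\subset\{-1,1\}^\Lambda$ be recognized by a Boolean circuit of size at most $M$, where $M\ge\max\{2,|\Lambda|\}$. Then there are a set $\Pi$ of at most $M^C$ additional variables and a finite nonempty list of tests, each reading at most $q$ variables from $\Lambda\cup\Pi$, such that:*

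1. *every word of $\mathcal W$ extends to an assignment passing all tests;*
2. *every assignment passing more than a $1-\varepsilon_0$ fraction of the tests agrees with some word of $\mathcal W$ on at least a $1-\delta$ fraction of $\Lambda$.*

**Proposition 4.2 (Correlation with the kernels).** *For each $D\ge1$ there is $c_1=c_1(p,D)>0$ with the following property. For each admissible $k$ there is a subspace $E\subset L_p(G)$, containing the constants and of dimension at most $k^{C_{p,D}}$, for which the following holds. Suppose that a random linear map $T:E\to\ell_p^d$ satisfies*
$$
\|T\|\le2D\ \text{ always},\qquad \mathbb E\|Tv\|_p\ge\tfrac12\|v\|_p\quad(v\in E).\tag{4.1}
$$
*Then there are a realization of $T$ and a partition $\mathcal A$ of $G$ such that $\mathbf 1_A,\mathbf 1_A\kappa_z\in E$ for all $A\in\mathcal A$ and $z\in G$, and*
$$
\Bigl\|\max_{A\in\mathcal A,\ z\in G}|T(\mathbf 1_A\kappa_z)|\Bigr\|_p\ge c_1.\tag{4.2}
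$$

The rest of this section proves the proposition.

### 4.1 The subspace

Put
$$
\vartheta=\frac{\min\{p,2\}}{\max\{p,2\}},\qquad c_0=(4D)^{-1/(1-\vartheta)},\qquad
\varepsilon=\frac16\Bigl(\frac{c_0}{2D}\Bigr)^p.
$$
Choose $0<\delta\le1/4$ with $16^p(2\delta)^{p-1}\le\varepsilon$. Take $q$ and $\varepsilon_0$ from Theorem 4.1, decreasing $\varepsilon_0$ so that $\varepsilon_0\le\delta$. Then choose positive integers $l$ and $t$, in that order, with
$$
2^p(1-\varepsilon_0)^l\le\varepsilon,\qquad 5^p2^{(q+1)lp}/t\le\varepsilon.\tag{4.3}
$$
These parameters depend only on $p$ and $D$.

Let $\Lambda=\mathbb F_2^N\times\mathbb F_2^{k'}$. For $\lambda=(y,w)\in\Lambda$, put $\chi_\lambda(x)=(-1)^{w\cdot h_y(x)}$. Then
$$
\kappa_z=\mathbb E_\lambda\,\chi_\lambda(z)\chi_\lambda.\tag{4.4}
$$
The words $(\chi_\lambda(z))_{\lambda\in\Lambda}$, $z\in G$, form a binary linear code. Its parity checks give a circuit of size $O(|\Lambda|^2)$ that recognizes it. Apply Theorem 4.1 to this code, and fix for each $z$ an extension that passes all tests. Every variable $\pi\in\Lambda\cup\Pi$ now defines a function $\chi_\pi:G\to\{-1,1\}$, which we call a *bit*. There are at most $k^{C_{p,D}}$ bits.

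Let $E$ be the span of all products of at most $(q+1)lt$ bits, including the empty product. Its dimension is at most $k^{C_{p,D}}$, with a larger constant.

A *view* consists of a test and an element $\lambda\in\Lambda$. Its bits are $\chi_\lambda$ and those read by the test. A *block* consists of $l$ independent uniformly random views. Draw $t$ independent blocks, independently of $T$. Let $\mathcal P$ be the partition of $G$ generated by all their bits, and let $\mathcal A_i$ be the partition generated by the bits of all blocks except the $i$th. For $P\in\mathcal P$, $A\in\mathcal A_i$, and any bit $\chi$, the functions $\mathbf 1_P$, $\mathbf 1_A$, and $\mathbf 1_A\chi$ belong to $E$. By (4.4), so does $\mathbf 1_A\kappa_z$.

### 4.2 A large atom

Fix $\mathcal P$. For $r\in\{2,p,\infty\}$, define
$$
I_r=\Bigl(\mathbb E_T\sum_{\omega=1}^d\bigl\|\bigl((T\mathbf 1_P)(\omega)\bigr)_{P\in\mathcal P}\bigr\|_r^p\Bigr)^{1/p}.
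$$
Applying (4.1) to the individual indicators gives $1/2\le I_p\le2D$. Applying it to $\sum_Pg_P\mathbf 1_P$, with independent standard Gaussian coefficients, gives $1/2\le I_2\le2D$. Hölder's inequality yields
$$
I_{\max\{p,2\}}\le I_{\min\{p,2\}}^{\vartheta}\,I_\infty^{1-\vartheta}.
$$
Thus $I_\infty\ge c_0$, that is,
$$
\mathbb E_T\Bigl\|\max_{P\in\mathcal P}|T\mathbf 1_P|\Bigr\|_p^p\ge c_0^p.\tag{4.5}
$$

### 4.3 Decoding one coordinate

Fix a linear functional $\tau$ on $E$, and let $A$ be a possible atom of some $\mathcal A_i$. Call a view *consistent for $A$* if there is a point $z\in G$ such that every bit $\chi$ of the view satisfies
$$
|\tau(\mathbf 1_A\chi)-\chi(z)\tau(\mathbf 1_A)|\le\tfrac12|\tau(\mathbf 1_A)|.
$$
Call $A$ *good* if more than a $1-\varepsilon_0$ fraction of all views are consistent for it. We claim that every good $A$ satisfies
$$
|\tau(\mathbf 1_A)|^p\le8^p\max_z|\tau(\mathbf 1_A\kappa_z)|^p
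+8^p(2\delta)^{p-1}\,\mathbb E_\lambda|\tau(\mathbf 1_A\chi_\lambda)|^p.\tag{4.6}
$$

We may assume that $\tau(\mathbf 1_A)\ne0$. Put $m_\pi=\tau(\mathbf 1_A\chi_\pi)/\tau(\mathbf 1_A)$, and assign to each variable $\pi$ the sign of $m_\pi$, choosing either sign at zero. This assignment passes the test of every consistent view. By Theorem 4.1, there is $z\in G$ such that it equals $\chi_\lambda(z)$ for all but a $\delta$ fraction of $\lambda\in\Lambda$. Also, $|m_\lambda|\ge1/2$ whenever $\lambda$ belongs to a consistent view. Hence $\chi_\lambda(z)m_\lambda\ge1/2$ outside a fraction $2\delta\le1/2$ of $\Lambda$. By (4.4) and Hölder's inequality on the exceptional set,
$$
\frac{\tau(\mathbf 1_A\kappa_z)}{\tau(\mathbf 1_A)}
=\mathbb E_\lambda\chi_\lambda(z)m_\lambda
\ge\frac14-(2\delta)^{1-1/p}\bigl(\mathbb E_\lambda|m_\lambda|^p\bigr)^{1/p}.
$$
This implies (4.6).

Now choose $P_*\in\mathcal P$ maximizing $|\tau(\mathbf 1_P)|$, and call the maximum $M$. Let $A_i$ be the atom of $\mathcal A_i$ containing $P_*$, and put
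$$
e_i=\sum_{P\in\mathcal P,\ P\subset A_i,\ P\ne P_*}|\tau(\mathbf 1_P)|.
$$
Each sum has at most $2^{(q+1)l}$ terms. Different sums involve different atoms, because $A_i\cap A_{i'}=P_*$ for $i\ne i'$. Therefore
$$
\sum_{i=1}^te_i^p\le2^{(q+1)lp}\sum_{P\in\mathcal P}|\tau(\mathbf 1_P)|^p.\tag{4.7}
$$

Suppose that $e_i<M/5$. Then $|\tau(\mathbf 1_{A_i})|>4M/5$. For $z\in P_*$ and any bit $\chi$ of the $i$th block,
$$
|\tau(\mathbf 1_{A_i}\chi)-\chi(z)\tau(\mathbf 1_{A_i})|\le2e_i\le\tfrac12|\tau(\mathbf 1_{A_i})|.
$$
Thus all $l$ views of that block are consistent for $A_i$.

Let $\mathcal E_{i,A}$ be the event that all views of the $i$th block are consistent for $A$. Whatever the size of $e_i$, we have shown that
$$
M^p\le5^pe_i^p
+2^p\max_{\substack{A\in\mathcal A_i\\ A\text{ good}}}|\tau(\mathbf 1_A)|^p
+2^p\sum_{\substack{A\in\mathcal A_i\\ A\text{ not good}}}|\tau(\mathbf 1_A)|^p\,\mathbf 1_{\mathcal E_{i,A}},\tag{4.8}
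$$
where an empty maximum is zero. The $i$th block is independent of $\mathcal A_i$. Given $\mathcal A_i$, each event in the last sum therefore has probability at most $(1-\varepsilon_0)^l$.

### 4.4 Summing over the coordinates

Apply (4.8) to each coordinate functional of $T$. Sum over the coordinates, and average over $i$ and the blocks. For every partition involved and every bit $\chi$, each of the sums $\sum_A\|T\mathbf 1_A\|_p^p$ and $\sum_A\|T(\mathbf 1_A\chi)\|_p^p$ that occurs is at most $(2D)^p$. The partitions $\mathcal A_i$ all have the same distribution. Hence (4.3), (4.6), (4.7), and the choice of $\delta$ give
$$
\mathbb E\Bigl\|\max_{P\in\mathcal P}|T\mathbf 1_P|\Bigr\|_p^p
\le16^p\,\mathbb E\Bigl\|\max_{A\in\mathcal A_1,\ z\in G}|T(\mathbf 1_A\kappa_z)|\Bigr\|_p^p+3\varepsilon(2D)^p.
$$
Average over $T$ as well. The left side is then at least $c_0^p$ by (4.5), and the last term equals $c_0^p/2$. Some realization of $(T,\mathcal A_1)$ therefore satisfies (4.2) with $c_1=c_0/32$. This proves Proposition 4.2. ∎

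## 5 From a finite embedding to compatible linear maps

A net of the unit ball of $L_p(G)$ would have far too many points. We instead use one low-dimensional subspace for each chain of cylinders.

**Lemma 5.1 (Linearization).** *Let $F\subset L_p(G)$ contain the constants and have dimension $m$. There is a finite set $X\subset L_p(G)$, with $\log|X|\le Ck^3m^2$ for an absolute constant $C$, that has the following property. Suppose that $X$ embeds into $\ell_p^d$ with distortion $D$, where $d\le2^k$, and put $\zeta=20D\,4^{-k}$. Then there is a random family of linear maps $T_z:L_p(G)\to\ell_p^d$, $z\in G$, such that every realization satisfies*
$$
\|T_zv\|_p\le(D+\zeta)\|v\|_p,\qquad \|T_zv-T_{z'}v\|_p\le\zeta\|v\|_p\tag{5.1}
$$
*whenever $B$ is a cylinder, $z,z'\in B$, and $v\in\mathbf 1_BF$. Moreover,*
$$
\mathbb E\|T_0v\|_p\ge(1-\zeta)\|v\|_p\qquad(v\in F).\tag{5.2}
$$

*Proof.* Put $\rho=8^{-k}/m$ and $\mu=\rho^{2k+4}$. For $z\in G$, let $F_{-1}(z)=F$ and $F_j(z)=\mathbf 1_{B_j(z)}F$ for $0\le j\le k$. Note that $F_0(z)=F$. Let $V_z$ be the ball of radius $2$ in the sum of these spaces, which has dimension at most $(k+1)m$. Let $X$ be a union of $\mu$-nets of the sets $V_z$. By the volume bound, we can arrange that
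$$
|X|\le2^k(5/\mu)^{(k+1)m},
$$
which gives the asserted cardinality.

Suppose that an embedding is given, and put $L=D2^k$. Extend each coordinate to a $D$-Lipschitz function on $L_p(G)$. Then convolve with a smooth probability density supported in the ball of radius $\mu$. We obtain a smooth $L$-Lipschitz map $f:L_p(G)\to\ell_p^d$. Comparison with the nearest net points gives
$$
\|w-w'\|_p-6L\mu\le\|f(w)-f(w')\|_p\le D\|w-w'\|_p+6L\mu\qquad(w,w'\in V_z).\tag{5.3}
$$

For fixed $z$, let $\xi_j$ be independent and uniform in the unit balls of $F_j(z)$, $-1\le j\le k$. The variable $\xi_{-1}$ is the same for all $z$. Set
$$
w_z^j=\sum_{i=-1}^j\rho^{2i+2}\xi_i,\qquad w_z=w_z^k.
$$
For $\xi\in F$, define the averaged derivative
$$
T_z^\xi=\mathbb E\,f'\Bigl(\xi+\sum_{i=0}^k\rho^{2i+2}\xi_i\Bigr).
$$
Our random family is $T_z=T_z^{\xi_{-1}}$.

We will use the following *translation estimate*. Translating a uniform point of a unit ball of dimension at most $m$ by a vector of norm at most $\rho$ changes the expectation of any function bounded by $L$ by at most $2Lm\rho$. Indeed, the two balls share a ball of radius $1-\rho$.

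Fix $-1\le j\le k$ and a unit vector $v\in F_j(z)$. Consider the difference quotient
$$
\Phi(w)=\frac{f(w+\rho^{2j+3}v)-f(w)}{\rho^{2j+3}}=\int_0^1f'(w+u\rho^{2j+3}v)v\,du.
$$
Both $w_z^j$ and $w_z^j+\rho^{2j+3}v$ lie in $V_z$, and $\|w_z-w_z^j\|_p\le2\rho^{2j+4}$. By (5.3) and the Lipschitz bound,
$$
1-6L\rho\le\|\Phi(w_z^j)\|_p\le D+6L\rho,\qquad
\|\Phi(w_z)-\Phi(w_z^j)\|_p\le4L\rho.\tag{5.4}
$$

Suppose that $j\ge0$. Adding $u\rho^{2j+3}v$ to $w_z$ amounts to translating $\xi_j$ by $u\rho v$. The translation estimate and (5.4) give
$$
\bigl\|T_zv-\mathbb E[\Phi(w_z^j)\mid\xi_{-1}]\bigr\|_p\le6Lm\rho.
$$
The conditional expectation has norm at most $D+6L\rho$, and it depends on $z$ only through $B_j(z)$. Since $Lm\rho=D4^{-k}$, both inequalities in (5.1) follow.

For $j=-1$ and $z=0$, we have $w_0^{-1}=\xi_{-1}$. Thus (5.4) gives
$$
\Bigl\|\int_0^1T_0^{\xi_{-1}+u\rho v}v\,du\Bigr\|_p
=\bigl\|\mathbb E[\Phi(w_0)\mid\xi_{-1}]\bigr\|_p\ge1-10L\rho.
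$$
Move the norm inside the integral and average over $\xi_{-1}$. The translation estimate, applied to $\xi\mapsto\|T_0^\xi v\|_p$, yields $\mathbb E\|T_0v\|_p\ge1-12Lm\rho$. This proves (5.2). ∎

## 6 Dimension and rank bounds

### 6.1 Completion of the lower bound

*Proof of Theorem 1.1.* Let $k$ be large and admissible. Take $R$ from Lemma 3.1 and $E$ from Proposition 4.2, and put
$$
F=\operatorname{span}\{vw:v\in E,\ w\in R\}.
$$
This space contains $E$ and has dimension at most $k^{C_{p,D}}$. Lemma 5.1 provides a set $X$ with $\log|X|\le k^{C_1}$, where $C_1=C_1(p,D)$.

Suppose that $X$ embeds into $\ell_p^d$ with distortion $D$ and $d\le2^{k/2}$. Take the random maps $T_z$ of Lemma 5.1. For large $k$ we have $\zeta\le1/2$, so $T_0|_E$ satisfies (4.1). Fix a realization of the family and a partition $\mathcal A$ for which $T_0$ satisfies (4.2).

For each cylinder $B$, choose a point $z_B\in B$ and write $T_B=T_{z_B}$. Since $\mathbf 1_A\in E$ for $A\in\mathcal A$, we have $\mathbf 1_{A\cap B}R\subset\mathbf 1_BF$. By (5.1), $T_B$ has norm at most $2D$ on this space.

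Fix $A\in\mathcal A$ and $z\in G$. By (5.1) for the cylinder $G$, replacing $T_0(\mathbf 1_A\kappa_z)$ with $T_z(\mathbf 1_A\kappa_z)$ costs at most $\zeta$. Expand $\kappa_z$ by (3.1). In the $j$th term of the sum, replace $T_z$ with $T_{B_{j-1}(z)}$, again at cost at most $\zeta$. The remaining term is supported on the cylinder $\{z\}$, so its image has norm at most $2D\,2^{-k/p}$. Thus, in every coordinate,
$$
|T_0(\mathbf 1_A\kappa_z)|\le\sum_{j=1}^k\bigl|T_{B_{j-1}(z)}\bigl(\mathbf 1_{A\cap B_{j-1}(z)}\,\eta_{j,z}\bigr)\bigr|+(k+1)\zeta+2D\,2^{-k/p}.
$$

Take the maximum over $A$ and $z$, and then the $\ell_p^d$ norm. For the $j$th term, apply Lemma 3.1 to the common refinement of $\mathcal A$ and the partition into cylinders $B_{j-1}(z)$. We conclude that
$$
c_1\le\frac{2D}{k}+d^{1/p}\bigl(20D(k+1)4^{-k}+2D\,2^{-k/p}\bigr).
$$
Since $d\le2^{k/2}$, the right side tends to zero as $k\to\infty$. This is a contradiction for large $k$. Hence $X$ requires $d>2^{k/2}$.

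Given a large $n$, take the largest admissible $k$ with $k^{C_1}\le\log n$. Then $k^2$ is also admissible, so $k>(\log n)^{1/(2C_1)}$. Enlarging $X$ to exactly $n$ points gives
$$
d_p(n,D)>2^{k/2}\ge\exp\bigl((\log n)^{1/(3C_1)}\bigr)
$$
for all sufficiently large $n$. ∎

### 6.2 Operators fixing a subspace

*Proof of Theorem 1.2.* By (4.4), the span $E_0$ of the functions $\kappa_z$ has dimension at most $2^{N+k'}\le k^{C_2}$, where $C_2=C_2(p)$. Let $T$ be an operator on $L_p(G)$ that is the identity on $E_0$ and has norm at most $k/2$.

A rescaling identifies the target $L_p(G)$ with $\ell_p^{2^k}$. Hence (3.1) and Lemma 3.1 give
$$
\Bigl\|\max_z|T(\kappa_z-\mathbf 1_{\{z\}})|\Bigr\|_{L_p(G)}\le\frac{\|T\|}{k}\le\frac12.
$$
Since $(T\kappa_z)(z)=\kappa_z(z)=1$, it follows that
$$
\mathbb E_z\bigl|1-(T\mathbf 1_{\{z\}})(z)\bigr|\le\tfrac12.
$$
Thus $\operatorname{tr}T\ge2^{k-1}$. Every eigenvalue of $T$ has modulus at most $k/2$, so $\operatorname{rank}T\ge2^k/k$.

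Identify $L_p(G)$ with the functions in $L_p[0,1]$ that are constant on dyadic intervals of length $2^{-k}$. Restricting an operator to this space and composing with the conditional expectation increases neither its norm nor its rank, and preserves the property of fixing $E_0$. The same rank bound therefore holds for operators on $L_p[0,1]$.

Given a large $m$, take the largest admissible $k$ with $k^{C_2}\le m$, and enlarge $E_0$ to dimension $m$. Since $k>m^{1/(2C_2)}$, the theorem holds with $c=1/(3C_2)$. ∎
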